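# Short Proofs of the Round-Complexity Separation in Parallel Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parallel sampler with a random schedule can be charged either the average KL divergence of its schedules or the divergence of its mixed output law. Wu (2026) determined the least expected number of rounds at tolerance $\varepsilon$ for uniform balanced binary strings of length $n$. It is $\Theta_\varepsilon((\log n)^2)$ under the first criterion and $(e^{-\varepsilon}+o(1))\log_2\ln n$ under the second. We give a short, self-contained proof, with the same or better constants in the theorems. The main simplification is in the converse for adaptive randomized policies. De Moivre's identity, used twice, bounds a binomial atom without reference to the block size, and the converse reduces to the scalar recursion $a_{t+1}\le\sqrt{a_t}$. Separately, we reprove the extension to weighted slices by exchanging two coordinates, with no local limit theorem. This also answers Wu's question about schedules of a common length.

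## 1. Introduction

A masked diffusion model saves time by filling many positions at once, each from its own conditional marginal. The price is the dependence among positions filled together. How many rounds keep that price small depends on how a random schedule is scored.

**Two criteria.** Let $p$ be the target and $q_U$ the output law of a schedule $U$. For a random schedule $U\sim\mu$, put
$$H(\mu)=\mathbb E\,\mathrm{KL}(p\|q_U),\qquad F(\mu)=\mathrm{KL}(p\|\mathbb E\,q_U).$$
Let $L_H(n,\varepsilon)$ and $L_F(n,\varepsilon)$ be the least expected numbers of rounds subject to $H\le\varepsilon$ and $F\le\varepsilon$.

**A small example.** Sample a uniform four-bit string with two ones in the blocks $\{1\},\{2,3\},\{4\}$. The strings $1001$ and $0110$ get probability $2/9$ each, and the other four valid strings get $1/9$ each. Shuffling the labels leaves $H\approx0.174$ unchanged. It equalizes the six probabilities, so $F$ falls to $\ln(9/8)\approx0.118$.

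**The separation and its proof.** For the uniform law on strings with $n/2$ ones, the main theorem of Wu (2026) is
$$L_H(n,\varepsilon)=\Theta_\varepsilon\big((\log n)^2\big),\qquad L_F(n,\varepsilon)=\big(e^{-\varepsilon}+o(1)\big)\log_2\ln n .$$
The lower bound on $L_F$ holds for all causal randomized policies. Section 3 proves this in full, including the finite-$n$ bounds and the hard-cap statements.

The hard part is to show that one round can do little better than take the square root of the minority count. Wu's argument depends on the size of the block. We use the fact that lowering the quota by $x$ requires drawing exactly $x$ ones. With marginal $\theta$, this has probability at most $1/(2\sqrt{x(1-\theta)})$ for every block size.

| Step | Wu (2026) | Here |
|---|---|---|
| Binomial atoms | Stirling's formula, then bulk and edge cases | One covariance identity |
| One round of the converse | Small and large blocks, Chebyshev, a cutoff, numerical thresholds | One union bound |
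| Many rounds | Induction over a dynamic program, with changing exponents | $a_{t+1}\le\sqrt{a_t}$ |
| Upper bounds for $F$ | Two ladders, three tail bounds | One ladder, one tail bound |
| Upper bound for $H$ | Per-block hypergeometric estimate | Comparison with a single block |
| Bounded weights | Edgeworth expansion, integral over tilts, signed recursion | A two-coordinate exchange and a known spectral gap |

**Related work.** The statements reproved here are Wu's, and we keep several of Wu's ideas. These are the reduction to survival, the Pinsker and Cauchy–Schwarz lower bound for $H$, the square-root ladder, the negative moment of the minority count, and the tail sum and dilution behind $e^{-\varepsilon}$.

Wen et al. (2026) first obtained the order $(\log n)^2$, for deterministic adaptive policies. Li, Jin and Wei (2026) showed on other targets that randomization can beat such policies. Identity (1) below is a form of the information-curve formula of Chen, Cong and Li (2025) and Lavenant and Zanella (2025). Our upper bound on $L_H$ is an instance of the total-correlation bound of Chen et al.

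For de Moivre's identity see Diaconis and Zabell (1991). Zeng (1998) proves a bound of the same shape as Lemma 4 for negative binomial atoms.

## 2. Model

**One round.** Let $n=2k\ge2$, and let $p$ be uniform on the set $V$ of strings in $\{0,1\}^n$ with $k$ ones. The *state* is $(M,j)$ when $M$ coordinates are unrevealed and $j$ ones are still required. It is *legal* if $0\le j\le M$. At a legal state, a round chooses a block of unrevealed coordinates and commits them as independent Bernoulli$(\theta)$ bits, where $\theta=j/M$. At an illegal state the bits are arbitrary, and the state stays illegal. The output is *valid*, that is, in $V$, exactly when the run ends at $(0,0)$.

**Schedules, mixtures and policies.** A *schedule* is an ordered partition of $[n]$ into nonempty blocks, and its *profile* is the list of block sizes. A *mixture* draws a schedule before any bit, and every block is executed and charged. The infima $L_H$ and $L_F$ are over mixtures. A *relabelled profile* is the uniform mixture of all schedules with a given profile.

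A *policy* chooses each block, possibly empty, from an independent seed and the committed history. Its cost $\tau$ is the number of rounds until every coordinate is committed. If that never happens, $\tau=\infty$ and the output is invalid. The policy has *cap* $r$ if $\tau\le r$ almost surely. Mixtures are policies. Divergences are in nats.

**Lemma 1 (leakage and shape).** Let $Q$ be an output law.

(a) $\mathrm{KL}(p\|Q)=-\ln Q(V)+\mathrm{KL}(p\|Q(\cdot\mid V))\ge-\ln Q(V)$.

(b) Equality holds in (a) if block sizes depend only on the state and round number, and coordinates are taken in a uniformly random order.

(c) If $Q\ge\gamma Q'$ pointwise, then $\mathrm{KL}(p\|Q)\le\mathrm{KL}(p\|Q')+\ln(1/\gamma)$.

*Proof.* Parts (a) and (c) follow from the definition. In (b), $Q$ is permutation-invariant on $V$, hence constant there. ∎

## 3. The balanced slice: separation and converse

Write $\mathcal H_n=\sum_{i\le n}1/i$ and $S_n=\sum_{i\le n}1/i^2$. For $\varepsilon>0$ put $\delta=1-e^{-\varepsilon}$ and $K_\delta=\min\{\lceil1/\delta\rceil,\lceil2\ln(2/\delta)\rceil\}$.

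**Theorem 2.**

(a) For every $\varepsilon\ge0$,
$$L_H\ge\max\Big\{\mathcal H_n-2\varepsilon,\ 1+\frac{[\mathcal H_n-2\varepsilon-1]_+^2}{4\varepsilon+S_n-1}\Big\}\ge1+\frac{[\ln(n+1)-2\varepsilon-1]_+^2}{4\varepsilon+2/3}.$$

(b) For every $\varepsilon>0$, some relabelled profile has $F\le\varepsilon$ and length at most $\min\{n,\lceil\log_2\log_2n\rceil+8K_\delta\}$.

(c) For every $\varepsilon>0$, some fixed schedule has divergence at most $\varepsilon$ and length at most $2+(\ln n)(\ln2n)/(2\varepsilon)$. Hence $L_H$ and the least length of such a fixed schedule are both $\Theta_\varepsilon((\log n)^2)$.

### Averaged divergence counts pairs

Fix a schedule. Name the bits of a target sample $X_n,\dots,X_1$ in order of commitment, so that each block is an interval $\{m+1,\dots,M\}$. By the chain rule, coordinate $i$ of this block contributes $I(X_i;X_{i+1},\dots,X_M\mid X_{>M})$ to the divergence. A second use of the chain rule gives
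$$\mathrm{KL}(p\|q_U)=\sum_{i<l\text{ in one block}}I(X_i;X_l\mid X_{>l}).\tag{1}$$
By exchangeability the summand depends only on $l$. Call it $I_l$.

*Proof of (a).* Given $X_{>l}$, let $\theta$ be the fraction of ones among $X_1,\dots,X_l$. Revealing $X_l$ moves the marginal of $X_i$ by $(\theta-X_l)/(l-1)$. Also $\frac l{l-1}\mathbb E\,\theta(1-\theta)=p(X_1=1,X_2=0)\ge\frac14$. Pinsker's inequality gives
$$I_l\ge\frac{2\,\mathbb E\,\theta(1-\theta)}{(l-1)^2}\ge\frac1{2l(l-1)}.$$
For a block of size $b=M-m$, put $\rho=b/M$ and let $g$ be the sum of $1/(l(l-1))$ over its pairs $i<l$. Summing over $l$ first gives the identity below, and bounding each term by $1/M^2$ gives the inequality:
$$g=\sum_{m<i\le M}\frac1i-\rho,\qquad2g\ge\frac{b(b-1)}{M^2}\ge\rho^2-\sum_{m<i\le M}\frac1{i^2}.$$
If $H(\mu)\le\varepsilon$, then $\mathbb E\sum g\le2\varepsilon$, where the sum is over blocks. Therefore
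$$\mathbb E\sum\rho\ge\mathcal H_n-2\varepsilon,\qquad\mathbb E\sum\rho^2\le4\varepsilon+S_n .$$
Since $\rho\le1$, the mean length $C$ is at least $\mathcal H_n-2\varepsilon$. The last block has $\rho=1$, and Cauchy–Schwarz over the other blocks gives $[\mathcal H_n-2\varepsilon-1]_+^2\le(C-1)(4\varepsilon+S_n-1)$. Finally, $\mathcal H_n\ge\ln(n+1)$ and $S_n<5/3$. ∎

*Proof of (c).* Apply (1) to a single block and use $\binom nk\ge2^n/\sqrt{2n}$:
$$\sum_l(l-1)I_l=\ln\Big(2^n\Big/\binom nk\Big)\le\tfrac12\ln2n .$$
Let $\alpha=2\varepsilon/\ln2n$. If $\alpha\ge1$, one block suffices. Otherwise commit $1+\lfloor\alpha(M-1)\rfloor$ coordinates whenever $M$ remain. Each $l$ then has at most $\alpha(M-1)-(M-l)\le\alpha(l-1)$ smaller indices in its block, so (1) is at most $\frac\alpha2\ln2n=\varepsilon$. Each round multiplies $M-1$ by at most $1-\alpha$, so at most one coordinate remains after $\lceil(\ln n)/\alpha\rceil$ rounds. ∎

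### One ladder

**Lemma 3.** Let $a,c\ge1$ and $N_i=c\,2^ia^{2^i}$, and suppose $N_T\ge n$. There are at most $T$ fixed block sizes that leave at most $\lceil ca\rceil$ coordinates unrevealed, in a state that is illegal with probability at most $2e^{-c/8}$.

*Proof.* For $i=T-1,\dots,0$, reduce the number of unrevealed coordinates to $\min\{n,\lceil N_i\rceil\}$, skipping empty rounds. If round $t$ commits $b_t$ coordinates and leaves $M_t$, then
$$\sum_t\frac{b_t}{M_t^2}\le\sum_{i\ge0}\frac{N_{i+1}}{N_i^2}=\frac4c.\tag{2}$$
Round $t$ changes $\theta$ by $\sum(\theta-\xi)/M_t$, summed over its bits $\xi$. Stop at the first illegal state. We obtain a martingale with one increment per bit, conditionally confined to an interval of length $1/M_t$. It starts at $\frac12$, and an illegal state has $\theta\notin[0,1]$. The Azuma–Hoeffding inequality bounds the probability of this by $2\exp\big(-2(\tfrac12)^2/(4/c)\big)$. ∎

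*Proof of Theorem 2(b).* For an integer $K\ge2$, take $c=8K\ln2$, $a=2^{1/4}$ and $T=\lceil\log_2\log_2n\rceil+2$. At most $7K$ coordinates remain. Commit them one at a time, which never makes a legal state illegal. This profile has
$$\text{length}\le\lceil\log_2\log_2n\rceil+8K,\qquad\Pr(\text{invalid})\le2^{1-K}.\tag{3}$$
Since $2^{1-K}\le\min\{1/K,\,2e^{-K/2}\}$, the choice $K=K_\delta\ge2$ fails with probability at most $\delta$. Relabel and apply Lemma 1(b). No profile is longer than $n$. ∎

### The converse

**Lemma 4 (atoms, for every block size).** Let $f_b$ be the mass function of $\mathrm{Bin}(b,\theta)$. For all $b\ge0$ and $x\ge1$,
$$4x(1-\theta)f_b(x)^2\le1 .$$

*Proof.* We may assume $0<\theta<1$. Let $X\sim\mathrm{Bin}(b,\theta)$ and $\sigma_b^2=b\theta(1-\theta)$. The function $h(x)=x(1-\theta)f_b(x)$ satisfies $h(x)-h(x+1)=(x-b\theta)f_b(x)$. Telescoping gives de Moivre's identity, and Cauchy–Schwarz bounds it:
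$$x(1-\theta)f_b(x)=\mathrm{Cov}\big(X,\mathbf 1\{X\ge x\}\big)\le\sigma_b/2 .$$
At $(b+1,x+1)$ the left side equals $\sigma_{b+1}^2f_b(x)$, so $f_b(x)\le1/(2\sigma_{b+1})$. Multiply the two bounds. ∎

Let $G_r$ be the supremum over policies of $\Pr(\text{valid},\ \tau\le r)$.

**Lemma 5 (survival).** For every $r\ge1$, $\ G_r\le32\,(k+1)^{-2^{-r}}$.

*Proof.* Put $D=1+\min\{j,M-j\}$ at a legal state and $D=\infty$ at an illegal one. Let $Z=\sqrt{8/D}$, and let primes denote values after one more round. We claim that, given the seed and the past, for every block,
$$\Pr(D'\le u)\le uZ\qquad(u>0).\tag{4}$$
This is trivial unless the state is legal and $1\le u<\sqrt{D/8}$. In that case $D>8$ and $u\le D/2$. The event $D'\le u$ requires the number of ones, or of zeros, still needed to become an integer $y\in[0,u-1]$. That makes at most $2u$ possibilities. To leave $y$ ones, the block must draw exactly $x=j-y\ge j/2$ ones, and
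$$x(1-\theta)\ge\frac{j(M-j)}{2M}\ge\frac{D-1}4\ge\frac D8 .$$
By Lemma 4 this has probability at most $Z/2$. Zeros are symmetric, so (4) follows.

Integrating (4),
$$\mathbb E[Z'\mid\text{seed, past}]\le\int_0^\infty\min\{1,\,8Z/s^2\}\,ds=\sqrt{32Z}.$$
Pad finished runs with empty rounds, and let $D_t,Z_t$ be the values after round $t$. By Jensen's inequality, $a_t=\mathbb EZ_t/32$ satisfies $a_{t+1}\le\sqrt{a_t}$, and $a_0\le(k+1)^{-1/2}$. A valid run with $\tau\le r$ has $D_r=1$. By (4) with $u=1$, its probability is at most $32a_{r-1}\le32(k+1)^{-2^{-r}}$. ∎

**Corollary 6 (hard cap and mean).** Fix $\varepsilon>0$ and put $\ell=\log_2\ln(k+1)$. Consider policies whose output divergence is at most $\varepsilon$.

(a) Their cap is at least $\ell-\log_2(\varepsilon+\ln32)$. Hence the least cap, and the least length of a relabelled profile, are $\log_2\ln n+O_\varepsilon(1)$.

(b) They satisfy $\mathbb E\tau\ge1+\sum_{t\ge1}(e^{-\varepsilon}-G_t)_+\ge e^{-\varepsilon}\ell-2.6$.

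(c) Both $L_F$ and the least $\mathbb E\tau$ equal $e^{-\varepsilon}\log_2\ln n+O_\varepsilon(\log\log\log n)$. In particular, $L_H/L_F=\Theta_\varepsilon((\log n)^2/\log\log n)$.

*Proof.* By Lemma 1(a), the output is valid with probability at least $e^{-\varepsilon}$. Lemma 5 and Theorem 2(b) now give (a).

Also $\tau\ge1$ and $\Pr(\tau>t)\ge e^{-\varepsilon}-G_t$, which gives the first inequality in (b). For the second we may assume $\ell\ge1$. Keep the terms $t\le\lfloor\ell\rfloor$ and use
$$\sum_{t\le\lfloor\ell\rfloor}G_t\le\sum_{i\ge0}\min\{1,32e^{-2^i}\}<2.6 .$$

For (c), let $\lambda=\log_2\log_2n$ be large and use (3) with $K=1+\lceil\log_2\lambda\rceil$. The relabelled profile has length $\lambda+O(\log\lambda)$ and fails with probability at most $1/\lambda$. Run it with probability $\gamma=e^{-\varepsilon}/(1-1/\lambda)$, and otherwise use a single block. Lemma 1(b,c) gives $F\le\varepsilon$, at mean cost $e^{-\varepsilon}\lambda+O(\log\lambda)$. Part (b) is the matching lower bound. ∎

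This completes the proof of the main theorem.

### The optimum at every cap

Wu's description of the optimum at a fixed cap follows from the same lemmas. On legal states set $G_r(0,0)=1$. For $M>0$ set $G_0(M,j)=0$ and
$$G_{r+1}(M,j)=\max_{1\le b\le M}\mathbb E\,G_r\big(M-b,\ j-\mathrm{Bin}(b,j/M)\big),$$
with value $0$ at illegal states.

**Theorem 7.** Let $r\ge1$.

(a) $G_r=G_r(n,k)$, and the least output divergence at cap $r$ is $-\ln G_r$.

(b) $2^{-r}\ln(k+1)-\ln32\le-\ln G_r\le2^{-r}\ln k+\ln32$. A relabelled profile with at most $r$ blocks achieves the upper bound.

*Proof.* (a) By induction, $G_r(M,j)$ is nondecreasing in $r$, so an empty round does not help. Induction on the rounds left then bounds any policy's conditional success probability by $G$ at the current state. Choosing maximizing block sizes, and committing everything left in round $r$, gives equality. Apply Lemma 1(a,b).

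(b) The lower bound is Lemma 5. For the upper bound, use Lemma 3 with $c=12$, $a=k^{2^{1-r}}$ and $T=r-1$. With probability above $\frac12$ it ends at a legal state $(m,j)$, where $1\le m\le13a$. Commit the rest in one block.

The value $j$ is a mode of $\mathrm{Bin}(m,j/m)$. By Chebyshev's inequality, this law puts mass at least $\frac34$ on at most $3\sqrt m$ integers. So the last block succeeds with probability at least $1/(4\sqrt m)$, and the whole profile with probability at least $1/(8\sqrt{13a})\ge k^{-2^{-r}}/32$. ∎

Wu's constants are $36$ and $48$ in Theorem 7(b), and $2.672$ in Corollary 6(b).

## 4. Beyond the balanced slice: bounded weights

Nothing above depends on this section. Let $V$ now be the strings with $k$ ones, where $\kappa n\le k\le(1-\kappa)n$. Let $p(x)\propto\prod_iw_i^{x_i}$ on $V$, with $w\in[1,\Lambda]^n$. Rounds draw independently from the exact conditional marginals of $p$.

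**Theorem 8.** Fix $\varepsilon>0$, $\Lambda\ge1$ and $\kappa\in(0,\frac12]$. The following hold for large $n$, uniformly in $w$ and $k$.

(a) $L_H=\Theta((\log n)^2)$, and the least cap is $\log_2\ln n+O(1)$. Both $L_F$ and the least $\mathbb E\tau$ are $(e^{-\varepsilon}+o(1))\log_2\ln n$.

(b) One relabelled profile, independent of $w$ and $k$, has $F\le\varepsilon$ and length $\log_2\ln n+O(1)$.

Part (a) is due to Wu. Wu obtains a common length when linearly many weights are equal, by relabelling within that group, and leaves the general case open. Part (b) settles it. The reason is that relabelling removes almost all the shape error even without symmetry. Below, $\tilde O$ hides factors $(\ln n)^{O(1)}$, with constants depending on $\Lambda$ and $\kappa$.

**Proposition 9.** Suppose a relabelled profile has at most $2\log_2\ln n$ rounds, and its first two rounds leave $M_1=\lceil n^{2/3}\rceil$ and $M_2=\lceil n^{1/3}\ln n\rceil$ coordinates. If its output law has $Q(V)\ge\frac12$, then $\mathrm{KL}(p\|Q(\cdot\mid V))=\tilde O(n^{-1/3})$.

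Appendix B proves the proposition. Appendix A carries over the bounds on $L_H$ and the converse.

*Proof of the upper bounds for $F$ in Theorem 8.* After those two rounds, use the block sizes of Lemma 3 starting from $M_2$, with $a=2$ and $T=\lceil\log_2\log_2n\rceil$. Finish with singletons, and relabel. The length is at most $\log_2\ln n+2c+O(1)$, and (2) gives $\sum_tb_t/M_t^2\le4/c+o(1)$.

Given the past, each block is a uniform subset of the unrevealed coordinates. Its bits have mean $\theta=j/M$. Their covariances are nonpositive, because their marginals are sampled without replacement. So $\theta$, stopped at the first illegal state, is a martingale whose increment in round $t$ has variance at most $b_t/(4M_t^2)$. By Chebyshev's inequality, $1-Q(V)\le1/(c\kappa^2)+o(1)$.

Lemma 1(a,c) holds for any target supported on $V$. By Lemma 1(a) and Proposition 9, a large constant $c$ gives $F\le\varepsilon$, which proves (b). Taking $c=\sqrt{\log_2\ln n}$ instead gives $F\le\varepsilon_n\to0$. Run that profile with probability $e^{\varepsilon_n-\varepsilon}$, and a single block otherwise, to get the mean bound. ∎

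## 5. Scope and limits

The results concern exact marginals and independent draws within a round, and only rounds are charged. We do not treat Wu's second extension, to the Beta–Bernoulli target, or the finite computations and learned-model experiments. Wu's appendix also records an $r$-dependent survival prefactor that is below $32$ for small $r$. The theorems there use only its limit, $36$. The proofs here have not been machine-checked.

## Appendix A. Weighted marginals, averaged divergence and the converse

The appendices serve only Section 4. They use three published results.

- **(D)** A sum of independent Bernoulli variables has a log-concave mass function, and each mode differs from the mean by less than $1$ (Darroch, 1964).
- **(B)** If such a sum $X$ has variance $\sigma^2$, then $\sigma\Pr(X=x)\le\frac12$ for all $x$ (Baillon et al., 2016, Thm. 1).
- **(G)** Consider the chain on $V$ that deletes a uniformly chosen one and reinserts it at an empty position $i$ with probability proportional to $w_i$. It is reversible for $p$ and has spectral gap at least $1/k$ (Anari et al., 2024, Thms. 1.1 and 1.6).

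A legal state is now $(W,j)$, where $W$ is the unrevealed set, $M=|W|\ge1$ and $\theta=j/M$. Write $\pi_i$ for its marginals. For $z\in[0,\infty]$ put
$$g_i(z)=\frac{w_iz}{1+w_iz},\qquad g_W=\sum_{i\in W}g_i .$$
For $0<z<\infty$, the target's law on $W$ is the product of the Bernoulli$(g_i(z))$ laws conditioned on total $j$. This representation, and approximations like (ii) below, go back to Hájek (1964). Part (i) is also in Wu (2026).

**Lemma 10.**

(i) $\pi_i$ is within a factor $\Lambda$ of $\theta$, and $1-\pi_i$ is within a factor $\Lambda$ of $1-\theta$.

(ii) For $i\in W$ and all $z,z'$,
$$|g_i(z)-g_i(z')|\le\tfrac\Lambda M|g_W(z)-g_W(z')|,\qquad|\pi_i-g_i(z)|\le\tfrac\Lambda M\big(1+|j-g_W(z)|\big).$$

(iii) Let $x$ have $j$ ones on $W$, and let $B\subseteq W$. Moving each $\pi_i$ by at most $c/M$ multiplies the product-law probability of $x_B$ by at most $e^{2c\Lambda}$.

*Proof.* (i) Exchanging two coordinates changes a string's probability by a factor at most $\Lambda$. So any two marginals are within that factor, as are their complements. Average over one of the two.

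(ii) The differences $g_i(z)-g_i(z')=(z-z')w_i/((1+w_iz)(1+w_iz'))$ share a sign. They are within a factor $\Lambda$ of each other, since the logarithmic derivative in $\ln w_i$ lies in $[-1,1]$. This gives the first bound.

For the second, it suffices to write $\pi_i=g_i(z_i)$ with $|g_W(z_i)-j|\le1$. If $j\in\{0,M\}$, take $z_i\in\{0,\infty\}$. Otherwise take $z_i=e_{j-1}/e_j$, where the $e_y$ are the elementary symmetric polynomials of the weights on $W\setminus\{i\}$. Under the product law at $z_i$, the totals $j-1$ and $j$ on that set are equally likely. By (D) both are modes, so the mean lies between them. Adding $g_i(z_i)\in[0,1]$ proves the claim.

(iii) By (i), each of at most $j$ ones contributes a factor at most $1+c\Lambda/j$. Each of at most $M-j$ zeros contributes at most $1+c\Lambda/(M-j)$. ∎

**Averaged divergence.** Identity (1) holds for every target. We show that its terms are $\Theta(l^{-2})$. The proof of Theorem 2(a) then applies with $\varepsilon$ scaled by a constant. The schedule of Theorem 2(c) has divergence $O(\alpha\ln n)$, so $L_H=\Theta((\log n)^2)$.

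Given $X_{>l}$, let $P_{ab}$ be the joint probabilities of $(X_i,X_l)$, and let $\mathrm{Cov}=P_{11}P_{00}-P_{10}P_{01}$. Unless the bits are forced, their mutual information is at most their $\chi^2$ divergence from independence. That divergence is the product of the two regression slopes. Each slope is the change in a marginal when the quota changes by one, which is $O(1/l)$ by (ii).

Conversely, Newton's inequality $e_{j-2}e_j\le(1-1/j)e_{j-1}^2$, for the other $l-2$ weights, gives $-\mathrm{Cov}\ge P_{10}P_{01}/l\ge P_{10}^2/(\Lambda l)$. By Pinsker's and Jensen's inequalities,
$$I(X_i;X_l\mid X_{>l})\ge8\,\mathbb E\,\mathrm{Cov}^2\ge8\,p(X_i=1,X_l=0)^4/(\Lambda l)^2 .$$
Covariances are likewise nonpositive at the initial state, so (i) gives $p(X_i=1,X_l=0)\ge(\kappa/\Lambda)^2$.

**The converse.** If a block draws $X=\sum_i\xi_i$ ones, then by (i),
$$\frac\sigma2\ge\mathrm{Cov}(X,\mathbf 1\{X\ge x\})=\sum_i(1-\pi_i)\Pr(\xi_i=1,X=x)\ge\frac{x(1-\theta)}\Lambda\Pr(X=x).$$
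With (B), this gives Lemma 4 with $\Lambda$ on the right, and zeros are symmetric. The proof of Lemma 5, with $Z=\sqrt{8\Lambda/D}$, gives $G_r\le32\Lambda(\kappa n)^{-2^{-r}}$. The lower bounds on the cap and the mean follow as in Corollary 6.

## Appendix B. Proof of Proposition 9

Let $\psi=Q/p$ on $V$. We show that exchanging a one and a zero typically changes $\psi$ by a factor $1+\tilde O(n^{-2/3})$, and then apply (G). Probabilities refer to the joint law of the schedule $U=(B_1,\dots,B_R)$ and the output. Let $W_t$ be the set left after round $t$.

**Step 1 (two crude bounds).** There is a constant $C$ such that, for $x\in V$ and every transposition $\sigma$,
$$q_U(x)\ge(Cn)^{-R}p(x),\qquad q_{\sigma U}(\sigma x)\le C^Rq_U(x).\tag{5}$$
At each state $(W,j)$ along $x$, choose $z$ with $g_W(z)=j$. By (D), the product law at $z$ gives total $j$ probability at least $1/(M+1)$. So the target's conditional probability of the block is at most $M+1$ times its probability under that product law. Lemma 10(ii,iii) gives the first bound.

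For the second, $q_{\sigma U}(\sigma x)$ is $q_U(x)$ computed with two weights exchanged. By (ii), the other marginals move by $O(1/M)$, which costs a constant factor per round by (iii). The two exchanged coordinates cost a constant factor by (i). Note that $C^R=\tilde O(1)$.

**Step 2 (late coordinates are rare).** Fix $u\ne v$ and $x\in V$ with $x_u=1$ and $x_v=0$. Transposing $u$ with another one $u'$ fixes $x$ and $v$. So (5) gives $\Pr(u\in W_t\mid x)\le C^R\Pr(u'\in W_t\mid x)$, and this also holds with the event $v\in W_1$ included on both sides. Average over the $k\ge\kappa n$ ones $u'$, and treat $v$ in the same way using the zeros:
$$\Pr(u\text{ or }v\in W_t\mid x)=\tilde O(M_t/n),\qquad\Pr(u,v\in W_1\mid x)=\tilde O(M_1^2/n^2).\tag{6}$$

**Step 3 (pairing schedules).** Let $\sigma=(u\,v)$. Since $U$ and $\sigma U$ are equally likely,
$$\frac{\psi(\sigma x)}{\psi(x)}-1=\mathbb E[\Delta\mid x],\qquad1+\Delta=\frac{w_u\,[\,q_U(\sigma x)+q_{\sigma U}(\sigma x)\,]}{w_v\,[\,q_U(x)+q_{\sigma U}(x)\,]}.$$
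By (5), $\Delta=\tilde O(1)$ always. By (6), the schedules with both $u,v$ in $W_1$, or either in $W_2$, contribute $\tilde O(n^{-2/3})$.

Let $z$ solve $g_{[n]}(z)=k$. The first-round marginals are $g_i(z)+O(1/n)$ and are bounded away from $0$ and $1$, so $z=\Theta(1)$. If $u,v\in B_1$, only their own two factors change, and $\Delta=O(1/n)$.

**Step 4 (the cancellation).** In the remaining case, one of $u,v$ is in $B_1$ and the other in $B_2$. Put $W=W_1\setminus\{u,v\}$ and $y=k-1-\sum_{i\in B_1\setminus\{u,v\}}x_i$. The four runs appearing in $\Delta$ enter round 2 with the set $W\cup\{u\}$ or $W\cup\{v\}$, and with quota $y$ or $y+1$. These four states are determined by $U$ and round 1. We use Hoeffding's inequality twice, discarding an event $\mathcal E_{uv}$ of unconditional probability $O(n^{-2})$.

- In round 1, the number of ones is within $\sqrt n\ln n$ of its mean. Hence $y=g_W(z)+\tilde O(\sqrt n)$. By (ii), the solution of $g_W(z')=y$ has $z'=z+\tilde O(n^{-1/6})$, and all four runs have second-round marginals $g_i(z')+O(1/M_1)$.
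- Given $U$ and round 1, compare the probability of the bits on $B_2\setminus\{u,v\}$ in the actual run and in each of the other three. The log-ratio is a sum of at most $M_1$ independent terms, each of size $O(1/M_1)$ and mean $O(1/M_1^2)$. It is therefore $\tilde O(M_1^{-1/2})=\tilde O(n^{-1/3})$.

The factors from $B_1\setminus\{u,v\}$ and from rounds after the second are identical in the four runs. Only the factors of $u$ and $v$ remain. Put
$$\alpha=\frac1{(1+w_uz')(1+w_vz)},\qquad\beta=\frac1{(1+w_uz)(1+w_vz')}.$$
Up to the errors above, these factors sum to $w_u(z'\alpha+z\beta)$ for $x$, and to $w_v(z\alpha+z'\beta)$ for $\sigma x$. The two brackets are $\Theta(1)$, and they differ by
$$(z'-z)(\alpha-\beta)=O\big((z'-z)^2\big)=\tilde O(n^{-1/3}).$$
So $\Delta=\tilde O(n^{-1/3})$ off $\mathcal E_{uv}$. By (6), this case has conditional probability $\tilde O(n^{-1/3})$. Combining all cases,
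$$\Big|\frac{\psi(\sigma x)}{\psi(x)}-1\Big|=\tilde O\big(n^{-2/3}+\Pr(\mathcal E_{uv}\mid x)\big).\tag{7}$$

**Step 5 (from exchanges to divergence).** Each nontrivial move of the chain in (G) has probability at most $\Lambda/(k(n-k))$. Using $|\sqrt s-1|\le|s-1|$ and (7),
$$\mathrm{Var}_p\sqrt\psi\le\frac\Lambda{n-k}\sum_{u\ne v}\ \sum_{\substack{x\in V\\x_u=1,\ x_v=0}}Q(x)\Big(\frac{\psi(\sigma x)}{\psi(x)}-1\Big)^2=n\,\tilde O(n^{-4/3}+n^{-2}).$$
The density $\phi=\psi/Q(V)$ has mean $1$ under $p$, so
$$\mathbb E_p(\sqrt\phi-1)^2\le2\,\mathrm{Var}_p\sqrt\phi=\tilde O(n^{-1/3}).$$
By (5), $\ln(1/\phi)\le R\ln(Cn)=\tilde O(1)$. Finally, $s-1-\ln s\le C'(1+[\ln(1/s)]_+)(\sqrt s-1)^2$ for all $s>0$ and an absolute constant $C'$, as the limits at $0$, $1$ and $\infty$ show. Hence
$$\mathrm{KL}(p\|Q(\cdot\mid V))=\mathbb E_p[\phi-1-\ln\phi]=\tilde O(n^{-1/3}).\qquad∎$$
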